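# Multiwinner Voting with Spatial Preferences under a Fixed Query Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Springham, Elkind, de Keijzer and Polukarov showed that if the voters of a large random electorate approve axis-aligned boxes in $d$ dimensions, then $O(d\log dk)$ Planar queries per voter suffice, on average, to elect an EJR+ committee of size $k$. We ask how much proportionality survives when no voter may be asked more than $q$ queries. We fix $d\ge2$, draw the voters independently from an unknown distribution, and allow an arbitrarily large electorate and a small error probability. The loss is the factor by which the quota $n/k$ must be raised. For $1\le q<d$, the optimal factor is $\Theta(k^{1-q/d})$ for JR, PJR+ and EJR+. For $d\le q\le2d-2$, it is $\Theta(\log^{2d-1-q}k)$ for JR and PJR+, and $\Theta(\log^{2d-1-q}k\cdot\log\log k)$ for EJR+. For $q=2d-1$, it is bounded for JR and PJR+, while for EJR+ it lies between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\sqrt{\log k})$. The lower bounds hold against adaptive randomised algorithms and use only $10k$ candidates.

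## 1 Introduction

A civic platform can often reach a great many participants, yet can put only a few questions to each. If preferences have spatial structure, one may hope that many short questionnaires together identify a proportional committee.

Springham, Elkind, de Keijzer and Polukarov [16] study this in the *Axis-aligned Random Rectangle Voter* (ARRV) model. Candidates are points of $[0,1]^d$, each voter approves the candidates in a random box, and a Planar query compares one of the box's $2d$ endpoints with a candidate. For large electorates they obtain EJR+ with $O(d\log dk)$ queries per voter in expectation, and they ask for lower bounds. They also show that for $d=1$ a good committee can be read off the distribution of a *single* endpoint, which can be estimated with one query per voter. They describe this as particular to the line. We ask what replaces it in higher dimensions: *how proportional can a committee be if each voter answers only $q$ queries?*

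Following [9, 15], we measure the answer by quota inflation. An $\alpha$-approximate axiom promises $\ell$ representatives only to groups of at least $\alpha\ell n/k$ voters.

**Our results and techniques.** Fix $d\ge2$. For an unknown distribution, a large electorate and bounded error probability, we determine the order of growth in $k$ of the optimal $\alpha$. We do so for every $q\ge1$ and each of JR, PJR+ and EJR+, except that a gap of $\sqrt{\log\log k}$ remains in one case (Theorem 20).

- **Fewer queries than issues.** For $q<d$ the optimal factor is $\Theta(k^{1-q/d})$ for all three axioms. It stays the same if each voter answers any number of queries about $q$ issues. In particular, the one-dimensional selection theorem of [16] fails by a polynomial factor for every $d\ge2$.
- **Between $d$ and $2d-2$ queries.** The optimal factor for JR and PJR+ is $\Theta(\log^{2d-1-q}k)$, so each further query removes one logarithm. For EJR+ it is larger by $\Theta(\log\log k)$. The hard instances are sparse grids and random superpositions of them.
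- **One endpoint short.** With $2d-1$ queries the factor for PJR+ is bounded, but the factor for EJR+ is $(\log k)^{1/2+o(1)}$. The hard instance is algebraic: its coordinates are expansions of polynomials over a finite field.

Both sides of these bounds concern a measure that dominates the $q$-endpoint marginals of many voter groups at once. If such a measure has small mass, any one of the groups can be hidden in the electorate. Conversely, our algorithms estimate a dominating measure and protect every group that could lie beneath it.

Our algorithms may err with small probability. The framework of [16] never errs, and the conjecture made there, that about $d\log dk$ queries are needed in expectation, concerns that setting. We do not decide it. Our lower bounds do apply to error-free algorithms that respect the cap $q$.

**Related work.** JR is due to Aziz et al. [1], and we use PJR+ and EJR+ as defined by Brill and Peters [3]. The closest papers are [16] and its one-dimensional predecessor [15]. Both give algorithms, and we know of no earlier published lower bound on the approximation factor in their model. For unrestricted ballots, Halpern et al. [9] study queries about a few candidates at a time, with lower bounds for non-adaptive algorithms. Kehne [11] bounds the number of complete ballots that must be sampled. Ge et al. [7] ask what a few comparisons per voter reveal about linear utilities.

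We borrow several ideas.

- Deriving impossibility from profiles with equal low-order marginals follows [9] and Halpern, Hossain and Tucker-Foltz [8]. We construct such profiles with the anchored decomposition [12].
- Sparse grids come from numerical analysis [4]. Dyadic boxes and random point sets also drive the $\varepsilon$-net lower bounds of Pach and Tardos [14]. Expansions in coprime polynomials are the basis of Niederreiter's sequences [13].
- Our algorithms use range-tree decompositions [2] and Clarkson–Shor sampling [5]. Our sweep adapts the greedy budgeting rules of Do et al. [6], including the idea of keeping several separate budgets.

**Outline.** Section 2 recalls the axioms. Section 3 gives the model and reduces the problem to geometry. Section 4 constructs the hard instances and Section 5 the committees. Section 6 combines them, and Section 7 concludes. Longer proofs are in the appendices.

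## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and take logarithms in base 2. The dimension $d\ge2$ is fixed, and **all implicit constants may depend on $d$, and on nothing else**. The total mass of a measure $\mu$ is $\|\mu\|$.

An election has $n$ voters, a set $C$ of $m\ge2$ candidates, and approval sets $A(v)\subseteq C$. A committee is a set $W\subseteq C$ with $|W|\le k$.

**Definition 1 (Approximate axioms).** Let $\alpha\ge1$. A group $H$ of voters has an *$\ell$-claim* against $W$ if $|H|\ge\alpha\ell n/k$ and its members all approve some common candidate outside $W$. The committee satisfies

- *$\alpha$-EJR+* if, for all $\ell\in[k]$, each group with an $\ell$-claim has a member $v$ with $|A(v)\cap W|\ge\ell$;
- *$\alpha$-PJR+* if, for all $\ell\in[k]$, each group with an $\ell$-claim has $|W\cap\bigcup_{v\in H}A(v)|\ge\ell$;
- *$\alpha$-JR* if these conditions hold for $\ell=1$.

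Each axiom implies the next, and each is preserved when unused seats are filled.

**Fact 2 (GJCR [3], in the distributional form PGJCR [16]).** For every distribution over ballots $A\subseteq C$ and every $k\ge1$, there is $W\subseteq C$ with $|W|\le k$ such that $\Pr[c\in A,\ |A\cap W|<\ell]\le\ell/k$ for all $c\notin W$ and $\ell\ge1$.

**Fact 3 (Hoeffding [10]).** A sum of $r$ independent $[0,1]$-valued variables differs from its mean by $t$ or more with probability at most $2e^{-2t^2/r}$.

## 3 The Model and the Marginal Framework

A *box* is a product $R=\prod_{i\in[d]}R^i$ of intervals $R^i=[a^i,b^i]\subseteq[0,1]$. Let $E$ be the set of the $2d$ endpoint names. For $S\subseteq E$, let $R_S$ be the vector of values of these endpoints. For a measure $\mu$ on boxes, the *marginal* $\mu_S$ is its image under $R\mapsto R_S$.

**Definition 4 (ARRV and Planar queries [16]).** Each voter independently draws a box $R$ from a distribution $\mathcal D$ and approves $R\cap C$. A *Planar query* names a voter, a candidate $c$ and an issue $i$. It asks either whether $a^i>c_i$ or whether $b^i<c_i$.

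**Definition 5 (Optimal factor).** A *$q$-query algorithm* knows $C$, $k$ and $n$, but not $\mathcal D$. It asks each voter at most $q$ Planar queries and outputs a committee. It may be adaptive and randomised.

For an axiom $X$, let $\alpha_X(q,k)$ be the infimum of all $\alpha\ge1$ with the following property. For every finite $C\subset[0,1]^d$ and every sufficiently large $n$, some $q$-query algorithm satisfies $\alpha$-$X$ with probability at least $2/3$ under every $\mathcal D$.

### 3.1 Lower-bound framework

Our lower bounds hold against stronger algorithms. Let $\mathcal S$ be a nonempty family of subsets of $E$ that is closed under taking subsets. An *$\mathcal S$-algorithm* is told $\mathcal D_S$ for all $S\in\mathcal S$. It may also adaptively read exact endpoint values, provided that the set of endpoints read from each voter belongs to $\mathcal S$. Every $q$-query algorithm can be simulated by an $\mathcal S_q$-algorithm, where $\mathcal S_q=\{S:|S|\le q\}$.

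**Definition 6 (Hiding family).** An *$\mathcal S$-hiding family of cost $Z$* consists of a finite multiset $C$ of points of $(0,1)^d$ and a nonzero measure $\mu_c$ on boxes for each $c\in C$, such that:

- **(H1)** $\mu_c$ is concentrated on boxes $R$ with $c\in R$ and $|R\cap C|\le\|\mu_c\|$;
- **(H2)** for each $S\in\mathcal S$, a single measure of mass at most $Z$ dominates $(\mu_c)_S$ for all $c\in C$.

The family is *private* if the boxes in (H1) contain no candidate other than $c$.

In words, $\mu_c$ is a group of voters who can be satisfied only by electing $c$. The cost is small when these groups have largely overlapping marginals.

**Lemma 7 (Masking).** Let finitely supported nonzero measures $\mu_c$ satisfy (H2). Then there are probability distributions $\mathcal D_c\ge\mu_c/(16^dZ)$ on boxes such that, for each $S\in\mathcal S$, the marginal $(\mathcal D_c)_S$ does not depend on $c$.

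*Proof.* For $e\in E$, let $\rho_e$ move endpoint $e$ of a box to $0$ if it is a lower endpoint, and to $1$ otherwise. These maps act as commuting linear operators on signed measures. Put
$$\Delta_T=\prod_{e\in T}(\mathrm{id}-\rho_e)\prod_{e\notin T}\rho_e,\qquad \Pi=\sum_{T\in\mathcal S}\Delta_T .$$
We have $\sum_{T\subseteq E}\Delta_T=\mathrm{id}$, and $(\Delta_T\mu)_S=0$ whenever $T\not\subseteq S$. Hence $(\mu-\Pi\mu)_S=0$ for every $S\in\mathcal S$. Taking $S=\varnothing$ shows that $\mu-\Pi\mu$ has total mass zero.

For $U\in\mathcal S$, let $\nu_U$ be the pointwise maximum of the measures $(\mu_c)_U$. Regard it as a measure on boxes by placing the remaining lower endpoints at $0$ and the remaining upper endpoints at $1$. Let $\nu=4^d\sum_{U\in\mathcal S}\nu_U$, so that $\|\nu\|\le16^dZ$. Each $U$ lies in at most $4^d$ sets $T$, so
$$\Pi\mu_c=\sum_{T\in\mathcal S}\sum_{U\subseteq T}(-1)^{|T\setminus U|}\Big(\prod_{e\notin U}\rho_e\Big)\mu_c\le\nu .$$
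Thus $\mathcal D_c=(\nu-\Pi\mu_c+\mu_c)/\|\nu\|$ has the required properties. ∎

**Theorem 8 (From hiding families to lower bounds).** Suppose that an $\mathcal S$-hiding family has at least $10k$ candidates and cost $Z$, and that $\alpha:=k/(2\cdot16^dZ)\ge20$. Then there is a set of $10k$ distinct candidates with the following property. For every $n\ge k$ and every $\mathcal S$-algorithm, some $\mathcal D$ makes the output violate $\alpha$-EJR+ with probability at least $4/5$. If the family is private, the same holds for $\alpha$-JR.

*Proof.* Delete candidates until $10k$ remain. We first separate coinciding candidates. Let $\iota>0$ be less than half of every positive difference among $0$, $1$ and the candidate coordinates. On each axis, replace a lower endpoint $a$ by $x-\iota$, where $x$ is the least candidate coordinate with $x\ge a$. Treat upper endpoints symmetrically.

This changes no approval set. It acts on each endpoint separately, so it preserves (H2), and it makes every $\mu_c$ finitely supported. The candidates can now be moved by less than $\iota$ to distinct positions, again without changing any approval set.

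Take the distributions of Lemma 7. Once the algorithm's random choices are fixed, the probability of a transcript is a product over voters of numbers $(\mathcal D_c)_S(z)$ with $S\in\mathcal S$. The output therefore has the same law under every $\mathcal D_c$. Fix a candidate $c$ that is elected with probability at most $1/10$, and draw the voters from $\mathcal D_c$.

Let $\ell=\lfloor\|\mu_c\|\rfloor$. Then $1\le\ell\le Z\le k$. Let $H$ consist of the voters who approve $c$ and at most $\ell$ candidates in total. In the private case, let it consist of those who approve only $c$. The size of $H$ is binomial with mean at least $n\ell/(16^dZ)=2\alpha\ell n/k\ge40$. By Chebyshev's inequality, $|H|\ge\alpha\ell n/k$ with probability at least $9/10$. If also $c\notin W$, then $H$ witnesses the violation. ∎

### 3.2 Upper-bound framework

Let $N=2^h$ be the least power of two with $N\ge8k+1$. A *grid box* is a product of $d$ nonempty integer intervals in $[N]$.

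**Definition 9 (Envelopes and safe sets).** A *grid instance* consists of a multiset $C$ of points of $[N]^d$ and an *envelope*: a measure $\nu_S$ on $[N]^S$ of mass at most $2$ for each $S\subseteq E$ with $|S|=q$. A measure $\mu$ on grid boxes is *feasible* if $\mu_S\le\nu_S$ for all these $S$. A set $W\subseteq C$ is *$\varepsilon$-safe* if the following holds for all feasible $\mu$ and all $c\notin W$.

- For EJR+: $\mu\{R:c\in R,\ |R\cap W|<\ell\}\le\ell\varepsilon$ for all $\ell\ge1$.
- For PJR+: $\mu\{R:c\in R,\ R\cap W\subseteq Y\}\le(|Y|+1)\varepsilon$ for all $Y\subseteq W$.

**Theorem 10 (From safe committees to algorithms).** Let $1\le q\le2d$ and $0<\delta\le1/2$, and let $X$ be EJR+ or PJR+. Suppose every grid instance has a set of at most $k$ candidates that is $\varepsilon$-safe for $X$. Then some $q$-query algorithm satisfies $(\varepsilon k+d+3)$-$X$ with probability at least $1-\delta$ under every $\mathcal D$, provided that $n$ is at least a sufficiently large constant times $k^{3q+1}\log^2(km/\delta)$.

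The algorithm cuts each axis at approximate quantiles and estimates the marginals of the rounded boxes. The proof is in Appendix A.

## 4 Lower-Bound Modules

### 4.1 Full and sparse grids

A *dyadic interval of level $s$* is an open interval $(j2^{-s},(j+1)2^{-s})\subseteq(0,1)$. A *cell* is a product of $d$ such intervals. Its *shape* is its vector of levels, and its *depth* is the sum of the levels. A point is *central* in an interval if it lies in the closed middle half. It is central in a cell if this holds on every axis.

For a dyadic interval $J=(y,y')$, let $\kappa_J$ be $|J|$ times the law of
$$[\,y+\theta|J|,\ y'-\theta|J|\,],\qquad\theta\text{ uniform on }[1/16,1/8].$$
For a cell $Q$, let $\kappa_Q$ be the product of these measures over its sides. It has mass $\operatorname{vol}(Q)$. Its boxes lie inside $Q$ and contain all central points of $Q$.

**Lemma 11.** Let $0\le h_0\le h$. Suppose $S$ contains neither endpoint of exactly $z$ issues and both endpoints of exactly $r$ issues. Then a single measure of mass $O\big(2^{-zh_0}(h-h_0+1)^r\big)$ dominates $(\sum_{Q\in\mathcal Q}\kappa_Q)_S$ for every set $\mathcal Q$ of cells that share a central point and have all their levels in $[h_0,h]$.

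Informally, it takes both endpoints of an interval to reveal its level.

*Proof.* For $x\in(0,1)$, let $\lambda_x$ be the sum of $\kappa_J$ over the intervals $J$ with level in $[h_0,h]$ in which $x$ is central. There is at most one per level. If $c$ is the shared central point, then $\sum_Q\kappa_Q\le\lambda_{c_1}\otimes\dots\otimes\lambda_{c_d}$. It therefore suffices to multiply the following bounds, none of which depends on $x$.

*No endpoint.* We have $\|\lambda_x\|\le2^{1-h_0}$.

*One endpoint.* Under $\kappa_J$, each endpoint has density at most $16$ and lies at distance between $|J|/8$ and $11|J|/16$ from $x$. At most three levels can thus contribute at any position. The marginal of $\lambda_x$ is at most $48$ times Lebesgue measure on $[0,1]$.

*Both endpoints.* The measure $\lambda_x$ is at most the sum of $\kappa_J$ over all $J$ with level in $[h_0,h]$. That sum has mass $h-h_0+1$. ∎

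**Theorem 12 (Full grid).** Let $1\le q<d$, and let $\mathcal S$ consist of the sets of endpoints that involve at most $q$ issues. There is a private $\mathcal S$-hiding family with at least $10k$ candidates and cost $O(k^{q/d})$.

*Proof.* Take the least $h$ with $2^{dh}\ge10k$. Put a candidate $c$ at the centre of each cell $Q$ of shape $(h,\dots,h)$, and let $\mu_c=2^{dh}\kappa_Q$, which has mass one. Lemma 11 with $h_0=h$ and $z\ge d-q$ gives cost $O(2^{qh})$. ∎

When $q\ge d$ an algorithm can see every issue, so we hide the shape of the box instead. Given a large $h$, put $h_0=\lfloor h/(4d)\rfloor$. Call a cell *admissible* if its depth is at most $h$ and all its levels are at least $h_0$. Write $B(j)=\binom{j+d-1}{d-1}$. We use three observations.

- **(G1)** For $h/2\le g\le h$, there are $2^gB(g-dh_0)=\Theta(2^gh^{d-1})$ admissible cells of depth $g$.
- **(G2)** The centre of a cell of shape $s'$ lies in some cell of shape $s$ exactly when $s\le s'$ coordinatewise, because its $i$th coordinate is an odd multiple of $2^{-s'_i-1}$. Distinct cells have distinct centres. Hence, for $j\ge0$, a cell of depth $g$ contains exactly $2^jB(j)$ centres of cells of depth $g+j$.
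- **(G3)** For admissible cells, $q\ge d$ and $|S|\le q$, the bound in Lemma 11 is $O(h^{q-d})$. Indeed, $z=0$ forces $r\le q-d$, while for $z\ge1$ the bound is $O(2^{-h_0}h^d)=O(1)$.

**Theorem 13 (Sparse grid).** Let $d\le q\le2d-2$ and let $k$ be large. There is a private $\mathcal S_q$-hiding family with at least $10k$ candidates and cost $O(k/\log^{2d-1-q}k)$.

*Proof.* Put a candidate $c$ at the centre of each admissible cell $Q$ of depth $h$, and let $\mu_c=2^h\kappa_Q$. By (G2) with $j=0$, the cell contains no other candidate. By (G1), we can choose $h=\Theta(\log k)$ so that there are at least $10k$ candidates and $2^hh^{d-1}=\Theta(k)$. By (G3), the cost is $O(2^hh^{q-d})$. ∎

### 4.2 Layered sparse grids

EJR+ also protects large groups that already have some representatives. We exploit this by superimposing about $\log h$ random grids, each of which demands the same order of seats.

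**Theorem 14.** Let $d\le q\le2d-2$ and let $k$ be large. There is an $\mathcal S_q$-hiding family with at least $10k$ candidates and cost $O\big(k/(\log^{2d-1-q}k\cdot\log\log k)\big)$.

Higher layers have fewer locations and more clones at each, and they draw their voters from more shapes. Their voters avoid still higher layers and find too few candidates in lower ones. The number of shapes grows geometrically with the layer, which leaves room for $\Theta(\log h)$ layers. The proof is in Appendix B.1.

### 4.3 Hiding a single endpoint

**Theorem 15.** For large $k$, there is an $\mathcal S_{2d-1}$-hiding family with at least $10k$ candidates and cost $O\big(k\sqrt{\log\log k/\log k}\big)$.

Here each side of a box has one of $L$ levels, and a missing endpoint conceals one of the $d$ levels. This gains a factor $L$, provided that a box contains few of the candidates intended for smaller boxes. We ensure this by making the leading free digits on two axes move in opposite directions, simultaneously for all $L^d$ level vectors. Polynomials achieve it with only $O(L^2\log L)$ bits. The proof is in Appendix B.2.

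## 5 W-Selection Modules

We now construct safe committees for a grid instance, so $h=\log N$ again. The proofs of Lemma 16, Lemma 18 and Theorem 19 are in Appendix C.

### 5.1 Fewer queries than issues

The key fact is that a few endpoints confine the first point in a box to a short list.

**Lemma 16 (Short lists).** Let $0\le q<d$, and let $X$ be a sequence of $K$ points of $\mathbb R^d$. To each $S\subseteq E$ with $|S|=q$ and each vector $z$ of endpoint values, one can assign a list $\Lambda(S,z)\subseteq X$ of size $O(K^{1-q/d})$ with the following property. If a box $R$ meets $X$, then the first point of $X$ in $R$ belongs to $\Lambda(S,R_S)$ for some $S$.

**Theorem 17.** For $1\le q<d$ and $\varepsilon>0$, every grid instance has a set of $O(\varepsilon^{-d/q})$ candidates that is $\varepsilon$-safe for EJR+.

*Proof.* For each $\ell\in\{1,2,4,\dots\}$, build a sequence $W_\ell$ by scanning the candidates. Append $c$ if some feasible measure gives mass greater than $\ell\varepsilon/2$ to the boxes that contain $c$ and fewer than $\ell$ current members of $W_\ell$. Rounding a level up to a power of two shows that $\bigcup_\ell W_\ell$ is $\varepsilon$-safe.

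Let $W_\ell=(c_1,\dots,c_K)$. Let $\mu_j$ be the measure that admitted $c_j$, restricted to the boxes just described. Keep each $c_j$ independently with probability $1/\ell$, obtaining a subsequence $X$. For any box in the support of $\mu_j$, the candidate $c_j$ is the first point of $X$ in that box with probability at least $\frac1\ell(1-\frac1\ell)^{\ell-1}\ge\frac1{e\ell}$. On the other hand, Lemma 16 and feasibility give
$$\sum_j\mu_j\{R:c_j\text{ is the first point of }X\text{ in }R\}\le\sum_{S,z}|\Lambda(S,z)|\,\nu_S(z)=O(|X|^{1-q/d}).$$
Taking expectations and using concavity, we get $K\varepsilon/(2e)=O((K/\ell)^{1-q/d})$. Thus $K=O(\ell^{1-d/q}\varepsilon^{-d/q})$. Since $q<d$, these bounds form a convergent geometric series. ∎

### 5.2 At least as many queries as issues

If candidates are considered from left to right on issue 1, the endpoint $b^1$ is not needed. We therefore replace voters by simpler objects that are unbounded to the right.

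Write $x^-$ and $R^-$ for projections onto the issues $2,\dots,d$. A *strip* is a grid box $T$ in those issues. A *ray* is a pair $(T,a)$ with $a\in[N]$. For $x\in R$, the ray *serves* $(x,R)$ if $x^-\in T\subseteq R^-$ and $a$ is the lower endpoint of $R^1$.

Dyadic intervals now mean the sets $\{j2^s+1,\dots,(j+1)2^s\}\subseteq[N]$. The *complexity* $w(T)$ is the least integer $w\ge0$ such that each side of $T$ is a union of at most $2^w$ consecutive dyadic intervals of equal length.

Suppose rays carry nonnegative weights $\omega(T,a)$. For a set $\mathcal R$ of boxes containing $c$, let $\omega[c,\mathcal R]$ be the total weight of the rays that serve $(c,R)$ for some $R\in\mathcal R$.

**Lemma 18 (Sweep).** Let $\varepsilon>0$.

(a) Some $W$ with $|W|\le\varepsilon^{-1}\sum_{T,a}\omega(T,a)$ satisfies $\omega[c,\{R\ni c:R\cap W\subseteq Y\}]\le(|Y|+1)\varepsilon$ for all $c\notin W$ and $Y\subseteq W$.

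(b) Some $W$ with $|W|=O\big(\varepsilon^{-1}\sum_{T,a}\omega(T,a)(w(T)+\log h)\big)$ satisfies $\omega[c,\{R\ni c:|R\cap W|<\ell\}]\le\ell\varepsilon$ for all $c\notin W$ and $\ell\ge1$.

It remains to guess a serving ray from $q$ endpoints. Each unseen endpoint other than $b^1$ costs $O(h)$ guesses. Complex strips are needed only when a candidate is very near one end of a side, and in that case fewer guesses suffice. Balancing the two effects gives the following bounds.

**Theorem 19.** Let $k\ge2$ and $g=2d-1-q$. Every grid instance has an $\varepsilon$-safe set of at most $k$ candidates, where

1. $\varepsilon k=O(h^g)$ for PJR+, if $d\le q\le2d-1$;
2. $\varepsilon k=O(h^g\log h)$ for EJR+, if $d\le q\le2d-2$;
3. $\varepsilon k=O(\sqrt h)$ for EJR+, if $q=2d-1$;
4. $\varepsilon k=O(1)$ for EJR+, if $q=2d$.

## 6 Putting It Together

**Theorem 20 (Queries versus proportionality).** Fix $d\ge2$. As $k\to\infty$, the optimal factors $\alpha_X(q,k)$ of Definition 5 are as follows.

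| Queries per voter | JR and PJR+ | EJR+ |
|---|---|---|
| $1\le q<d$ | $\Theta(k^{1-q/d})$ | $\Theta(k^{1-q/d})$ |
| $d\le q\le2d-2$ | $\Theta(\log^{2d-1-q}k)$ | $\Theta(\log^{2d-1-q}k\cdot\log\log k)$ |
| $q=2d-1$ | $\Theta(1)$ | $\Omega\big(\sqrt{\log k/\log\log k}\big)$ and $O(\sqrt{\log k})$ |
| $q\ge2d$ | $\Theta(1)$ | $\Theta(1)$ |

The unbounded lower bounds hold with $m=10k$ and for every $n\ge k$. The upper bounds hold with error probability at most $\delta\le1/2$ once $n$ is at least a sufficiently large constant times $k^{3q+1}\log^2(km/\delta)$.

*Proof.* For the lower bounds, apply Theorem 8 to Theorems 12–15. The families of Theorems 12 and 13 are private, so those two bounds hold for JR. For the upper bounds, apply Theorem 10 to Theorem 17 with $\varepsilon=\Theta(k^{-q/d})$, and to Theorem 19 with $h=\Theta(\log k)$. The implications between the axioms and monotonicity in $q$ give the remaining entries. ∎

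The bounded entries only mark where the loss stops growing, and we have not optimised them.

Theorem 12 limits the number of issues seen rather than the number of queries. It therefore also describes what can be learned from polls that each cover a few issues.

**Corollary 21 (Polls on few issues).** Fix $1\le q<d$. Suppose an algorithm is told the exact joint law of the tolerance intervals on every set of $q$ issues, and may question each voter without limit on $q$ adaptively chosen issues. The optimal factor for JR, PJR+ and EJR+ is still $\Theta(k^{1-q/d})$.

*Proof.* Such an algorithm is an $\mathcal S$-algorithm for the family $\mathcal S$ of Theorem 12, so Theorem 8 gives the lower bound. Theorem 20 gives the upper bound. ∎

On the line, the per-issue distribution identifies a committee that satisfies exact EJR+ with high probability in a large electorate [16]. In the plane, the best factor that the per-issue distributions can guarantee is already $\Theta(\sqrt k)$.

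## 7 Conclusion

In the ARRV model, a large electorate cannot make up for questionnaires that are too short. Each of the first $d-1$ queries improves the optimal factor by $\Theta(k^{1/d})$, and the $d$th brings it down to a polylogarithm. From there until $2d$ queries, EJR+ is asymptotically more expensive than PJR+.

We leave three questions open. The first is to close the gap of $\sqrt{\log\log k}$ for EJR+ at $q=2d-1$. The second is the dependence on $d$, which our constants conceal. The third is the smallest electorate for which the optimal factors can be attained.

## References

1. H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.
2. J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM* 23, 1980.
3. M. Brill, J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
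4. H.-J. Bungartz, M. Griebel. Sparse grids. *Acta Numerica* 13, 2004.
5. K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 1989.
6. V. Do, M. Hervouin, J. Lang, P. Skowron. Online approval committee elections. *IJCAI*, 2022. arXiv:2202.06830.
7. L. Ge, D. Halpern, G. Kehne, Y. Vorobeychik. Linear social choice with few queries: a moment-based approach. arXiv:2603.19510, 2026.
8. D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. *EC*, 2024. arXiv:2402.11104.
9. D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023. arXiv:2211.15608.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
11. G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
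12. F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, H. Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation* 79, 2010.
13. H. Niederreiter. Low-discrepancy and low-dispersion sequences. *Journal of Number Theory* 30, 1988.
14. J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS* 26, 2013.
15. D. Springham, E. Elkind, B. de Keijzer, M. Polukarov. Multiwinner voting with interval preferences under incomplete information. arXiv:2510.11625, 2025.
16. D. Springham, E. Elkind, B. de Keijzer, M. Polukarov. Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036, 2026.

## A Proof of Theorem 10

Reserve a pool of $\lfloor n/k\rfloor$ voters. Every estimate below uses fresh voters from the pool, and nobody else is queried. We describe the algorithm assuming that all estimates are accurate. If inaccurate estimates prevent it from continuing, it outputs any committee.

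*Cutting the axes.* Fix an issue $i$ and put $G(x)=\Pr[a^i\le x]+\Pr[b^i<x]$. This function is nondecreasing with values in $[0,2]$. At a candidate coordinate, each term can be estimated with one query per voter. We use estimates $\widehat G$ of accuracy $1/(8k)$.

Split the distinct candidate coordinates into consecutive blocks, from left to right. Suppose a block starts at $x$. Binary search finds a coordinate $y\ge x$ such that $\widehat G(y)\le\widehat G(x)+1/(2k)$ and the next coordinate, if there is one, fails this inequality. The search does not need $\widehat G$ to be monotone. End the block at $y$.

Then $G(y)-G(x)\le1/k$. Also, $G$ grows by at least $1/(4k)$ between the starts of consecutive blocks, so there are at most $8k+1\le N$ blocks. This step uses $O(k\log m)$ estimates.

*Rounding.* Map each candidate to its vector of block indices. If block $j$ runs from $x_j$ to $y_j$, round a voter's endpoints to
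$$\bar a=\min\{j:a\le x_j\},\qquad\bar b=\max\{j:b\ge y_j\},$$
with default values $N+1$ and $0$. If $\bar a\le\bar b$ on every axis, these form her grid box. Otherwise she has none. Let $\mu$ be the resulting sub-probability measure on grid boxes.

A voter approves every candidate in her grid box. Conversely, suppose she approves $c$ but has no grid box containing it. Then, on some axis, the block $j$ of $c$ satisfies $a\in(x_j,y_j]$ or $b\in[x_j,y_j)$. For each $c$, this has probability at most $d/k$.

*Estimating the envelope.* Each event $\bar a\le j$ or $\bar b\ge j$ is either trivial or decided by one Planar query. Let $|S|=q$ and $z\in[N]^S$. By inclusion–exclusion, the probability that the rounded endpoints in $S$ equal $z$ is a signed sum of $2^q$ probabilities of conjunctions of $q$ such events. Estimate it to accuracy $\eta=N^{-q}/2$, and let $\nu_S(z)$ be the estimate plus $\eta$.

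Then $\mu_S\le\nu_S$ and $\|\nu_S\|\le1+2\eta N^q=2$. Output an $\varepsilon$-safe committee $W$ for this grid instance. By Fact 3, a pool of $O(k^{3q}\log^2(km/\delta))$ voters makes all estimates accurate with probability at least $1-\delta/2$. Our pool is large enough.

*The realised election.* Condition on the pool, and hence on $W$. For EJR+, fix $c\notin W$ and $\ell\in[k]$. An unqueried voter approves $c$ and fewer than $\ell$ winners with probability at most $\ell\varepsilon+d/k$. For PJR+, fix $c\notin W$ and $Y\subseteq W$, and put $\ell=|Y|+1$. The same bound holds for approving $c$ and no winner outside $Y$.

In either case there are at most $m2^k$ events to consider. By Fact 3, the probability that some count exceeds its mean by $n/k$ is at most $2m2^ke^{-2n/k^2}\le\delta/2$. Otherwise every count, even with the whole pool added, is at most
$$n\Big(\ell\varepsilon+\frac{d+2}k\Big)<(\varepsilon k+d+3)\frac{\ell n}k .$$
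So no group witnesses a violation. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 14

Let $h$ be large and $L=\lfloor\log h\rfloor$. For $u\in[L]$, put
$$g_u=h-2u\ge h/2,\qquad B_u=B(2^u),\qquad w_u=4^uB_u .$$
Make each centre of a cell of depth $g_u+2^u$ a *site of layer $u$* with probability $1/(2^{2^u}B_u)$, and give it weight $w_u$. All choices are independent. Sites of different layers count as distinct even if their positions agree.

*The contents of a cell.* Let $Q$ have depth $g_u$. By (G2), the expected number of sites of layer $v$ in $Q$ is
$$4^{u-v}\,B\big(2^v+2(u-v)\big)/B_v .$$
For $v>u$ this is at most $4^{u-v}$. So $Q$ contains a site of a higher layer with probability at most $1/3$. The expected weight in $Q$ from the layers $v\le u$ is at most
$$4^u\sum_{v\le u}B(2^v+2u)=4^u\cdot O\big(2^{u(d-1)}+u^d\big)\le Mw_u/3$$
for a constant $M$. The last step uses $d\ge2$. By Markov's inequality, the total weight in $Q$ is at most $Mw_u$ with probability at least $1/3$.

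*Good pairs.* Call $(x,Q)$ a *good pair of layer $u$* if

- $x$ is a site of layer $u$,
- $Q$ is an admissible cell of depth $g_u$ in which $x$ is central, and
- the total weight in $Q$ is at most $(M+1)w_u$.

Fix an admissible $Q$ of depth $g_u$. It contains $2^{2^u}B_u$ potential sites of layer $u$. At least a $2^{-d}$ fraction of them are central, because on each axis at least half of the centres of any given level are. Conditional on one central point being chosen, the other choices are unaffected, so the pair is good with probability at least $1/3$.

Thus $Q$ belongs to at least $2^{-d}/3$ good pairs in expectation. By (G1), layer $u$ has at least $\gamma_12^{g_u}h^{d-1}$ good pairs in expectation, for a constant $\gamma_1>0$.

*Rich sites.* Since $2^u\le h$, the expected number of sites of layer $u$ is
$$2^{g_u}B(g_u+2^u)/B_u\le\gamma_22^{g_u}h^{d-1}/B_u$$
for a constant $\gamma_2$. Put $\beta=\gamma_1/(2\gamma_2)$. Call a site of layer $u$ *rich* if it belongs to at least $\beta B_u$ good pairs. In expectation, the other sites account for at most $\frac12\gamma_12^{g_u}h^{d-1}$ good pairs.

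By (G2), a site of layer $u$ lies in at most $B_u$ cells of depth $g_u$. The expected weight of the rich sites of layer $u$ is therefore at least
$$w_u\cdot\frac{\gamma_12^{g_u}h^{d-1}}{2B_u}=\frac{\gamma_1}2\,2^hh^{d-1}.$$
Fix an outcome in which the rich sites of all layers together have weight at least $\frac{\gamma_1}22^hh^{d-1}L$.

*The family.* Place $w_u$ candidates at each rich site $x$ of layer $u$. Give each of them the measure
$$\mu_c=\frac{M+1}\beta\,2^h\sum_{Q:\ (x,Q)\text{ good}}\kappa_Q .$$
Its mass is at least $(M+1)2^{h-g_u}B_u=(M+1)w_u$, so (H1) holds. By Lemma 11 and (G3), the cost is $O(2^hh^{q-d})$.

Finally, take the least $h$ with $\frac{\gamma_1}22^hh^{d-1}L\ge10k$. Then $h=\Theta(\log k)$ and $2^hh^{d-1}\log h=\Theta(k)$, which gives the stated cost. ∎

### B.2 Proof of Theorem 15

Let $L\ge2$ and $U=2dL$. Choose a prime $p$ with $L^d<p\le2L^d$, so that $p$ is odd and $p>d$. Identify $\mathbb F_p$ with the ordered set $\{0,\dots,p-1\}$.

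For $3\le i\le d$, put $G_i=X^2+iX+1\in\mathbb F_p[X]$. These polynomials are coprime to $X$. They are also pairwise coprime, since their differences are nonzero scalar multiples of $X$.

*States and words.* A *state* $\xi$ consists of polynomials $P_0,\dots,P_U\in\mathbb F_p[X]$ with $\deg P_u\le u$, together with bits $f_{i,j}$ for $i\in[d]$ and $0\le j<L$. The set $\Xi$ of states has size $2^{O(L^2\log L)}$. Define the digits of a state as follows.

- $\delta_{1,j,u}$ is the coefficient of $X^j$ in $P_u$.
- $\delta_{2,j,u}$ is minus the coefficient of $X^{u-j}$ in $P_u$, and is $0$ if $j>u$.
- For $i\ge3$, the digits are the polynomials of degree at most one in the expansion $P_u=\sum_j\delta_{i,j,u}G_i^j$. We order these polynomials arbitrarily.

*Row* $(i,j)$ is $(\delta_{i,j,0},\dots,\delta_{i,j,U})$. The *$i$th word* of the state has $L$ blocks, numbered from $0$. Block $j$ is the bit $f_{i,j}$ followed by row $(i,j)$.

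Add a largest symbol $\infty$ to each digit alphabet. Order all words of this format by their first difference. Bits are ordered by $0<1$. Digits are compared in increasing order if the bit of their block is $0$, and in decreasing order if it is $1$. Embed this finite linear order in $(0,1)$, and use it as axis $i$.

*Classes.* A *type* is a vector $t\in\{0,\dots,L-1\}^d$. Put
$$\tau(t)=t_1+t_2+2\sum_{i\ge3}t_i\le U,\qquad H_t=X^{t_1}\prod_{i\ge3}G_i^{t_i}.$$
The polynomial $H_t$ is monic of degree $\tau(t)-t_2$, and its coefficient of $X^{t_1}$ is $1$.

Write $\xi\sim_t\xi'$ if, for every $i$, the $i$th words of the two states agree on their first $t_i$ blocks. Equivalently, the bits of those blocks agree, and each $P'_u-P_u$ is a multiple of $H_t$ of degree at most $u-t_2$. This difference is zero for $u<\tau(t)$. For $u=\tau(t)$ it is $\lambda H_t$, where $\lambda$ ranges freely over $\mathbb F_p$.

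Define the *leading digits* $x(\xi,t)=\delta_{1,t_1,\tau(t)}$ and $y(\xi,t)=\delta_{2,t_2,\tau(t)}$. Adding $\lambda H_t$ to $P_{\tau(t)}$ changes them by $\lambda$ and $-\lambda$. Hence, on each class of $\sim_t$:

- **(A)** every digit $\delta_{i,j,u}$ with $u<\tau(t)$ is constant;
- **(B)** the residue $\sigma=(x+y)\bmod p$ is constant, and $x$ takes each value on exactly a $1/p$ fraction of the class.

Call a class *usable* if $\sigma\le(p-1)/2$. For fixed $t$, the residue $\sigma$ is a linear function of $(P_0,\dots,P_U)$, so it is either uniformly distributed or identically zero. In both cases, at least half of all states lie in usable classes.

As an integer, $x+y$ equals $\sigma$ or $\sigma+p$. Call $(\xi,t)$ *high* if $x+y=\sigma+p$, that is, if $x>\sigma$. In a usable class, at least a fraction $(p-1)/(2p)\ge1/3$ of the states are high.

*Boxes.* Define $R(\xi,t)$ as follows. Its lower endpoint on axis $i$ is the $i$th word of $\xi$ with the bit of block $t_i$ set to $0$. Its upper endpoint is the same word with that bit set to $1$. The definition of the order gives:

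- **(C)** Every word in this interval shares its first $t_i$ blocks with the $i$th word of $\xi$, and its next row is lexicographically at least row $(i,t_i)$ of $\xi$. Conversely, a word with those first $t_i$ blocks and a strictly larger next row lies in the interval.

*Candidates.* Create a candidate $c(\xi,t)$ whenever the $\sim_t$-class of $\xi$ is usable. Its $i$th coordinate is the $i$th word of $\xi$, with the digits $\delta_{i,t_i,u}$ for $u\ge\tau(t)$ replaced by $\infty$. Counted with multiplicity, there are at least $|\Xi|L^d/2$ candidates. By (A) and (C), we have $c(\xi',t)\in R(\xi,t)$ whenever $\xi'\sim_t\xi$.

*Claim.* If $(\xi,t)$ is high and $K$ is the $\sim_t$-class of $\xi$, then $R(\xi,t)$ contains at most $2|K|$ candidates.

To prove this, let $c(\xi',t')\in R(\xi,t)$. By (C), the first $t_i$ blocks of its $i$th coordinate are those of $\xi$, and so contain no $\infty$. Hence $t'\ge t$ coordinatewise and $\xi'\in K$. The case $t'=t$ contributes at most $|K|$ candidates.

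If $t'\ne t$, then $\tau(t')>\tau(t)$. So on axes $i=1,2$, row $t_i$ of the candidate retains the digits of $\xi'$ in positions $0,\dots,\tau(t)$. By (A), those before position $\tau(t)$ agree with the digits of $\xi$. Now (C) gives
$$x(\xi',t)\ge x(\xi,t),\qquad y(\xi',t)\ge y(\xi,t).$$
The sum $x+y$ is already as large as possible at $\xi$, so both inequalities are equalities. By (B), this leaves $|K|/p$ choices of $\xi'$ for each $t'$. The total is at most $|K|(1+L^d/p)\le2|K|$, which proves the claim.

*The family.* For a candidate $c$ of type $t$ and class $K$, let $\mu_c$ place mass $6$ on $R(\xi,t)$ for each high $\xi\in K$. Then $\|\mu_c\|\ge2|K|$, so (H1) holds.

Now let $S\ne E$. Suppose $S$ omits the upper endpoint on axis $i$. (If it omits a lower endpoint, use the bit $1$ in place of $0$ below.) Let $\xi^*$ be $\xi$ with $f_{i,t_i}$ set to $0$. The lower endpoint of $R(\xi,t)$ on axis $i$ is simply the $i$th word of $\xi^*$. Therefore
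$$R(\xi,t)_S=\varphi\big(\xi^*,(t_j)_{j\ne i}\big)$$
for a map $\varphi$ that does not involve $t_i$.

For fixed $t$, the map $\xi\mapsto\xi^*$ is two-to-one. So every $(\mu_c)_S$ is dominated by $12$ times the image under $\varphi$ of the counting measure on $\Xi\times\{0,\dots,L-1\}^{d-1}$. The cost is thus at most $12|\Xi|L^{d-1}$.

*Choosing $L$.* Take $L=\lfloor\gamma\sqrt{\log k/\log\log k}\rfloor$, where the constant $\gamma>0$ is small enough that $|\Xi|L^d\le k$. Replace each candidate by $J=\lceil20k/(|\Xi|L^d)\rceil$ copies, and multiply all measures by $J$. This preserves (H1) and gives at least $10k$ candidates. The cost becomes at most $12J|\Xi|L^{d-1}\le252k/L$. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 16

We use induction on $q$, over all dimensions $d>q$, and within it induction on $K$. If $q=0$ or $K<4^d$, let every list be $X$. Otherwise $d\ge2$. Let $M$ be the power of two with $4K^{1-1/d}\le M<8K^{1-1/d}$.

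Sort $X$ along each axis, breaking ties arbitrarily. A *block of length $2^s$* consists of the points whose ranks on one axis lie in a set $\{j2^s+1,\dots,(j+1)2^s\}$. The blocks of length $M$ on the $d$ axes partition $X$ into at most
$$\lceil K/M\rceil^d\le(K^{1/d}/2)^d\le K/4$$
parts. Let $X'$ be the subsequence formed by the first point of each nonempty part.

Let $x$ be the first point of $X$ in a box $R$. Call a block on axis $i$ *inside* if all its points have their $i$th coordinate in $R^i$.

*Case 1: on every axis, the block of length $M$ containing $x$ is inside.* Then the whole part of $x$ lies in $R$. So $x\in X'$, and $x$ is the first point of $X'$ in $R$. It appears in one of the lists for $X'$.

*Case 2: this fails on some axis $i$.* Let $P$ be the longest inside block on that axis that contains $x$. Its length is less than $M$. The block of twice the length containing $P$ is not inside. It therefore contains either the last point with coordinate below $a^i$ or the first point with coordinate above $b^i$. Given the corresponding endpoint and the length of $P$, there are at most two possibilities for $P$.

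Moreover, $x$ is the first point of $P$, in the order of $X$, whose other $d-1$ coordinates lie in the other sides of $R$. It thus appears in a list for $P$ in dimension $d-1$, indexed by $q-1$ further endpoints.

Define $\Lambda(S,z)$ as the union of the list for $X'$ and all lists that can arise in Case 2 from an endpoint in $S$. The latter have total size
$$O\Big(\sum_{2^s<M}(2^s)^{(d-q)/(d-1)}\Big)=O(K^{1-q/d}).$$
The maximum list size $f(K)$ for at most $K$ points hence satisfies $f(K)\le f(K/4)+O(K^{1-q/d})$. Since $q<d$, the lemma follows. ∎

### C.2 Proof of Lemma 18

In both parts, process the candidates in nondecreasing order of first coordinate. A ray $(T,a)$ *supports* $c$ if $c^-\in T$ and $a\le c_1$. We use one observation.

> **(S)** A ray that serves $(c,R)$ supports $c$, and every earlier candidate that it supports lies in $R$.

Indeed, such a candidate $c'$ has $(c')^-\in T\subseteq R^-$ and $a\le c'_1\le c_1$.

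*(a)* Give each ray a budget equal to its weight. Elect a candidate if its supporters hold at least $\varepsilon$ between them, and charge them $\varepsilon$ in total. This gives the bound on $|W|$.

Suppose $c$ is rejected, and consider the rays that serve some $(c,R)$ with $R\cap W\subseteq Y$. By (S), at that moment they hold less than $\varepsilon$ and have paid only for members of $Y$. So their initial budget was less than $(|Y|+1)\varepsilon$.

*(b)* A point lies in at most $((h+1)4^w)^{d-1}$ strips of complexity $w$. To see this, choose on each axis the length of the dyadic pieces and the number of pieces on either side of the piece containing the point. Put
$$r(T)=w(T)+1+(d-1)\big(2w(T)+\lceil\log(h+1)\rceil\big).$$
Then $\sum_{T\ni c^-}2^{-r(T)}\le1$ for every candidate $c$.

Strip $T$ keeps one account, initially empty, for each *price* $\pi\in\{1,\frac12,\dots,2^{-r(T)}\}$. For $a=1,\dots,N$, first credit every account of every strip $T$ with $3\omega(T,a)/\varepsilon$. Then process the candidates with first coordinate $a$.

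At candidate $c$, each strip containing $c^-$ bids the largest price $\pi$ whose account holds at least $\pi$. It bids $0$ if there is no such price. If the bids sum to at least $1$, elect $c$ and deduct each bid from the corresponding account. Balances stay nonnegative, so $|W|$ is at most the total credit. That total is $3\varepsilon^{-1}\sum_{T,a}(r(T)+1)\omega(T,a)$, as required.

Suppose $c$ is rejected, so that every bid is at most $1/2$. For $T\ni c^-$, let $\pi_T$ be twice its bid, or $2^{-r(T)}$ if the bid is zero. The account of $T$ for $\pi_T$ holds less than $\pi_T$, and $\sum_T\pi_T<3$.

Fix $\ell$ and $T$. Among the rays $(T,a)$ that serve some $(c,R)$ with $|R\cap W|<\ell$, take the one with the least $a$, together with its box $R$. All these rays are credited between step $a$ and the processing of $c$. By (S), every deduction from the account for $\pi_T$ in that period pays for a winner in $R$. There are at most $\ell-1$ such deductions, each of size $\pi_T$.

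The credit to that account from these rays is therefore less than $\ell\pi_T$, and their weight is less than $\ell\pi_T\varepsilon/3$. Summing over $T$ completes the proof. ∎

### C.3 Proof of Theorem 19

*Catalogues.* A *catalogue* assigns a set of rays $\Gamma(S,z)$ to each $S$ with $|S|=q$ and each $z\in[N]^S$. It *covers* $(x,R)$ if some ray in some $\Gamma(S,R_S)$ serves that pair. Give each ray the weight
$$\omega(T,a)=\sum_{(S,z):\ (T,a)\in\Gamma(S,z)}\nu_S(z).$$
If $\mu$ is feasible and $(c,R)$ is covered for all $R\in\mathcal R$, then
$$\mu(\mathcal R)\le\omega[c,\mathcal R].\tag{1}$$
Indeed, consider the pairs $(S,z)$ that list a ray counted on the right. Their events $\{R_S=z\}$ cover $\mathcal R$, and each such event has $\mu$-mass at most $\nu_S(z)$.

The envelope has total mass $O(1)$. So the sum in Lemma 18(a) is $O(\max_{S,z}|\Gamma(S,z)|)$. The sum in Lemma 18(b) is at most a constant times the *load*
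$$\max_{S,z}\sum_{(T,a)\in\Gamma(S,z)}\big(w(T)+\log h\big).$$

Below, we specify a set $S$ and a serving ray for each pair $(x,R)$. The set $\Gamma(S,z)$ consists of all rays that arise in this way with $R_S=z$. In every case $S$ contains $a^1$, one endpoint on $g$ of the axes $2,\dots,d$, and both endpoints on the other $d-1-g$. This makes $q$ endpoints in total.

*Three ways to shorten an interval.* Let $x\in I=[a,b]\subseteq[N]$ and $t=\lfloor\log|I|\rfloor$.

- The *piece* $P(x,I)$ is the longest dyadic interval that contains $x$ and lies in $I$. Let its length be $2^s$, and define the *skew* $\lambda(x,I)=t-s$. Unless the piece is $[N]$, its dyadic parent contains $a-1$ or $b+1$. Call the corresponding endpoint *near*, choosing $a$ if both qualify or if the piece is $[N]$. Given the near endpoint, there are at most $2h+1$ possible pieces.

- For an integer $w\ge0$, the *$w$-trim* of $I$ is the union of the dyadic intervals of length $2^{\max(0,t-w)}$ that lie in $I$. It depends only on $I$ and consists of at most $2^{w+1}$ consecutive such intervals. It contains $x$ whenever $\lambda(x,I)\le w$.

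- If $\lambda(x,I)\ge w\ge1$, choose a multiple $j$ of $w$ in $[s+1,t]$. The *$w$-stub* is the subinterval of $I$ of length $2^j$ at the near endpoint. The piece lies among the $2^{s+1}$ points of $I$ closest to that endpoint, so the stub contains it. Hence $x$ lies in the stub, with skew at most $\lambda(x,I)$. Given the near endpoint, there are at most $h/w$ possible stubs.

*Part 1.* Form the strip from the pieces $P(x_i,R^i)$ on $g$ axes, where $S$ contains the near endpoint, and from the full sides $R^i$ on the others. Then $|\Gamma(S,z)|=O(h^g)$. Apply Lemma 18(a) and (1).

For the next two parts, put $\lambda=\max_{i\ge2}\lambda(x_i,R^i)$, and let $i^*$ attain the maximum.

*Part 2.* Here $g\ge1$. If $\lambda=0$, use pieces on $g$ axes and $0$-trims on the others. This contributes $O(h^g)$ rays of complexity at most $1$ to each $\Gamma(S,z)$.

Otherwise, let $w\le h$ be the power of two with $w\le\lambda<2w$. Form the strip from

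- the $2w$-trim of the $w$-stub on axis $i^*$,
- the pieces on $g-1$ further axes, and
- the $2w$-trims of the sides on the remaining $d-1-g$ axes.

The first $g$ of these axes need only their near endpoints. All skews are below $2w$, so the strip contains $x^-$. For each $w$, this contributes $O(h^g/w)$ rays of complexity at most $2w+1$. The load is therefore
$$O(h^g\log h)+\sum_{w=1,2,4,\dots,\ w\le h}O\Big(\frac{h^g}w\,(w+\log h)\Big)=O(h^g\log h).$$
Apply Lemma 18(b) and (1).

*Part 3.* Here $g=0$. Put $w=\lceil\sqrt h\rceil$. For pairs with $\lambda\le w$, take $S=E\setminus\{b^1\}$ and use the $w$-trim on every axis $i\ge2$. Each $\Gamma(S,z)$ has at most one ray, so the load is $O(\sqrt h)$. Lemma 18(b) and (1) give a set $W_1$ of at most $\lfloor k/2\rfloor$ candidates such that, for $c\notin W_1$ and feasible $\mu$,
$$\mu\{R\ni c:\lambda\le w,\ |R\cap W_1|<\ell\}=O(\ell\sqrt h/k).$$

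For pairs with $\lambda>w$, replace the side $R^{i^*}$ by its $w$-stub. This gives a box $R'$ with $x\in R'\subseteq R$. Let $S$ consist of the near endpoint on axis $i^*$ and both endpoints on every other axis. Given $(S,R_S)$, there are at most $h/w$ possibilities for $R'$.

Weight each box $R'$ by the sum of $\nu_S(z)$ over the pairs $(S,z)$ from which it can arise. The total weight is $O(\sqrt h)$. Apply Fact 2 to the normalised weights with $\lfloor k/2\rfloor$ seats, obtaining $W_2$. (If all weights vanish, take $W_2=\varnothing$.) Since $|R'\cap W_2|\le|R\cap W_2|$, the argument for (1) shows that, for $c\notin W_2$,
$$\mu\{R\ni c:\lambda>w,\ |R\cap W_2|<\ell\}=O(\ell\sqrt h/k).$$
Adding the two bounds shows that $W_1\cup W_2$ is $O(\sqrt h/k)$-safe.

*Part 4.* Every feasible measure is dominated by the restriction of $\nu_E$ to grid boxes, which has mass at most $2$. Apply Fact 2 to its normalisation. ∎
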